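# A Short Proof of the Few Actions Lower Bound for Planning in MDPs with Linearly Realizable Optimal Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator queries are needed to plan in a fixed-horizon Markov decision process (MDP) when given features linearly realize (i) the optimal value function, (ii) the optimal action-value function, or (iii) both functions at all reachable states. Weisz, Szepesvári and György (2022) proved that in each setting $2^{\Omega(\min(d^{1/4},H^{1/2}))}$ queries are necessary once the number of actions $A$ is at least $\min(d^{1/4},H^{1/2})$, even if transitions are deterministic. Here $d$ is the feature dimension and $H$ is the horizon. We give a short, self-contained proof based on a new family of MDPs, whose Bellman optimality equations follow from the inequalities $xy\ge 0$ and $xy\ge x+y-1$ on the unit square. The optimal values are quadratic, rather than quartic, in a hidden vector, so the bound also improves to $2^{\Omega(\min(A,\,d^{1/2},\,H^{1/2}))}$.

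## 1. Introduction

In **online planning**, a planner is called at each state of an episode, consults a simulator of the MDP, and returns the action to be played. We consider **global access**: the planner knows all states and their features in advance, and may query any state-action pair.

A planner is **$\delta$-sound** for a class $\mathcal M$ of featurized MDPs if its expected total reward is within $\delta$ of optimal for every member of $\mathcal M$ and every initial state. Its **query cost** is the expected number of queries in a call, in the worst case over calls and members of $\mathcal M$. We write $\mathcal C^\star_{\mathrm{GA}}(\mathcal M,\delta)$ for the infimum of this cost over $\delta$-sound planners.

The three classes below consist of finite MDPs with $A$ actions, horizon $H$ and rewards in $[0,1]$. Their features lie in the Euclidean unit ball of $\mathbb R^d$. Each class requires a vector $\theta^\star$ with $\|\theta^\star\|_2\le B$ that has the stated property.

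- **$v^\star$-realizable class** $\mathcal M^{v^\star}_{B,d,H,A}$: $v^\star(s)=\langle\varphi_v(s),\theta^\star\rangle$ for all states $s$.
- **$q^\star$-realizable class** $\mathcal M^{q^\star}_{B,d,H,A}$: $q^\star(s,a)=\langle\varphi_q(s,a),\theta^\star\rangle$ for all states $s$ and actions $a$.
- **Reachable-$v^\star/q^\star$-realizable class** $\mathcal M^{v^\star/q^\star\,\mathrm{reach}}_{B,d,H,A}$: both equations hold for all actions and all states reachable from the initial states.

Let $\mathcal M^{\mathrm{Pdet}}$ be the class of featurized MDPs with deterministic transitions, and write $a\wedge b=\min(a,b)$.

**Theorem 1.1 (Lower bound with global access).** *Let $0<\delta<1$ and $B\ge 6$, and suppose that*
$$k:=\Big\lfloor \tfrac18\big(A\wedge d^{1/2}\wedge H^{1/2}\big)\Big\rfloor\ge 1 .$$
*If $\mathcal M$ is any of the three classes above, then*
$$\mathcal C^\star_{\mathrm{GA}}(\mathcal M\cap\mathcal M^{\mathrm{Pdet}},\delta)\ \ge\ \frac{(1-\delta)\,2^k}{10k^2}-1 .$$
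*In particular, for fixed $\delta$, sufficiently large $d$ and $H$, and $A\ge d^{1/4}\wedge H^{1/2}$, the query complexity is $2^{\Omega(d^{1/4}\wedge H^{1/2})}$.*

The last assertion is Theorem 1.1 of Weisz et al. (2022). Their proof uses the gap $\delta=0.01$, although their statement speaks of sufficiently large $\delta$. Every planner is sound when $\delta\ge B$, so a large $\delta$ is meaningful only if $B$ grows with it. Appendix A covers that reading too.

Section 2 compares our argument with earlier work, and Section 3 fixes conventions. Section 4 contains the whole proof of Theorem 1.1.

## 2. Discussion and related works

Weisz, Amortila and Szepesvári (2021a) gave the first exponential lower bound under $q^\star$-realizability, using exponentially many actions. Wang et al. (2021) gave a simpler variant for online learning, again with exponentially many actions. The reduction to polynomially many actions is due to Weisz et al. (2022), the work closest to ours. Amortila et al. (2022) extended that construction to learning with expert advice. Kane et al. (2023) used a related game played in rounds to prove computational hardness. We know of no earlier simplification of the few actions lower bound itself.

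In the MDPs of Weisz et al. (2022), the agent walks on a hypercube, and its reward is a product of quadratic penalties, one for each round. Their proof evaluates a greedy policy and shows it to be optimal by maximizing this product over all continuations of a trajectory. It then expands a quartic polynomial to obtain features. Finally, it transfers a lower bound from a separately analyzed abstract game.

Our new ingredient is a move that ends a round by replacing the products $xy$ in the current value with $x+y-1$. This move restores linearity, never increases the value, and is free whenever all the remaining hidden bits equal one. Optimality then becomes a one-step check, so no policy or trajectory has to be analyzed. The features are given by one formula, and the query bound follows from a direct coupling.

| | Weisz et al. (2022) | This work |
|---|---|---|
| Optimal values found by | optimizing over trajectories | two one-step identities |
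| Query bound obtained by | reduction from an abstract game | coupling two MDPs |
| Degree in the hidden vector | $4$ | $2$ |
| Norm bound $B$ | $315$ | $6$ |
| Exponent in terms of $d$ | $d^{1/4}$ | $d^{1/2}$ |

*Table 1: Comparison of the two proofs.*

Several ideas are borrowed. Exponentially small Bernoulli rewards at the horizon, and the comparison with an uninformative environment, come from Weisz et al. (2021a). From Weisz et al. (2022) we take the hidden Boolean vector, the $\Theta(k)$ rounds of $\Theta(k)$ steps with geometrically shrinking values, and the tensor features. We also take their device of ending the episode at rare states and paying the value predicted by the features. The inequalities $xy\ge0$ and $xy\ge x+y-1$ form the classical lower envelope of a product (McCormick, 1976). No result from these papers is assumed in the proof.

TensorPlan solves the problems in Theorem 1.1 with $\mathrm{poly}((dH/\delta)^A,B)$ queries (Weisz et al., 2021b, 2022). We do not revisit that upper bound. For fixed $\delta$ and $B$, it shows that our exponent is optimal up to a factor $O(\log(dH))$ when $A\le d^{1/2}\wedge H^{1/2}$.

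## 3. Notation and problem setup

We write $[n]=\{1,\dots,n\}$, use $\mathbb I\{\cdot\}$ for indicators, and let $\mathrm{Ber}(p)$ denote a Bernoulli variable with mean $p$.

Our conventions are those of Weisz et al. (2022). The action set is $[A]$. The states are partitioned into stages $\mathcal S_0,\dots,\mathcal S_H$, where $\mathcal S_0$ holds the initial states and $\mathcal S_H=\{\bot\}$. A transition from stage $h<H$ leads to stage $h+1$ or to $\bot$. The state $\bot$ is absorbing and gives no reward. Thus episodes may end early, and unused stages may be empty.

Under deterministic transitions, the optimal values are determined by backward induction from $v^\star(\bot)=0$ and
$$q^\star(s,a)=r(s,a)+v^\star(s'),\qquad v^\star(s)=\max_{a\in[A]}q^\star(s,a),$$
where $r(s,a)$ is the mean reward and $s'$ is the next state. A query at $(s,a)$ returns a fresh sample $(R',S')$ of the reward and next state. Planners may randomize and may keep information between calls.

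## 4. Lower bound (the proof of Theorem 1.1)

### 4.1 Overview

We choose the values first and build the MDPs around them. Each node of a tree receives a quadratic function of a hidden vector $w\in\{0,1\}^{8k}$ with $4k$ ones. At an inner node, this function should equal the maximum of its children's functions for all but a $2^{-k}$ fraction of the vectors $w$. It should be $1$ at the root and at most $2^{-k}$ at the leaves.

A round starts with a linear function $F$ with values in $[0,1]$. Multiplying by $1=\frac1{4k}\sum_i w_i$ splits it into $8k$ nonnegative terms proportional to $Fw_i$. An action discards one term, which is free if $w_i=0$. While more than $k$ terms remain, a free discard exists for nearly every $w$.

Once at most $k$ terms remain, a further action replaces each remaining $Fw_i$ by $F+w_i-1$. This is free if all remaining $w_i$ equal $1$. The result is linear again. Because few terms were left, the next round can start at half the scale.

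### 4.2 A tree of candidate values

Let
$$W=\Big\{w\in\{0,1\}^{8k}:\ \textstyle\sum_i w_i=4k\Big\}.$$
We define a rooted tree whose nodes carry labels $(j,F,I)$, where $0\le j\le k$, $F:W\to\mathbb R$ and $I\subseteq[8k]$. The root $s_0$ has label $(0,1,[8k])$. Nodes with $j=k$ are leaves. A node with $j<k$ has the following children.

- **Discard:** for each $i\in I$, a child labeled $(j,F,I\setminus\{i\})$.
- **Restart:** if $|I|\le k$, one more child labeled $(j+1,F',[8k])$, where
$$F'(w)=\frac12+\frac1{2k}\sum_{i\in I}\big(F(w)+w_i-1\big). \tag{1}$$

The **candidate value** of a node $s$ labeled $(j,F,I)$ is the function
$$f_s(w)=\frac{2^{-j}}3\Big(1+\frac1{2k}\sum_{i\in I}F(w)\,w_i\Big). \tag{2}$$
The labels contain functions on all of $W$, so the tree does not depend on any particular $w$.

Each round has at most $8k+1$ steps, so the depth is at most $9k^2<H$. Every inner node $s$ has between $1$ and $8k\le A$ children. We list them as $sa$, $a\in[A]$, with repetitions as needed.

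Call $F$ **admissible** if it takes values in $[0,1]$ and $F(w)=\langle u,w\rangle$ on $W$ for some $u\in[0,1/k]^{8k}$.

**Lemma 4.1.** *The function $F$ in every label is admissible. Moreover, $f_{s_0}=1$, and $0\le f_s\le 2^{-j}$ for every node $s$ labeled $(j,F,I)$.*

*Proof.* The constant $1=\frac1{4k}\sum_i w_i$ is admissible. Suppose that $F$ is admissible and $|I|\le k$. Each summand in (1) lies in $[-1,1]$, so $0\le F'\le1$. With $\gamma=|I|/(2k)\le\frac12$, we have
$$F'(w)=\Big(\frac12-\gamma\Big)\cdot1+\gamma F(w)+\frac1{2k}\sum_{i\in I}w_i .$$
This is a linear form with nonnegative coefficients of size at most $(\frac12-\gamma)\frac1k+\frac\gamma k+\frac1{2k}=\frac1k$. The first claim follows by induction, and the others follow from (2) and $\sum_iw_i=4k$. ∎

A node labeled $(j,F,I)$ is an **exit for $w$** if it is a leaf, or if $|I|>k$ and $w_i=1$ for all $i\in I$. The root is never an exit.

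**Lemma 4.2 (Bellman equation).** *If the node $s$ is not an exit for $w$, then $f_s(w)=\max_{a\in[A]}f_{sa}(w)$.*

*Proof.* Let $s$ have label $(j,F,I)$. By (1) and (2), the restart child, if there is one, has candidate value
$$\frac{2^{-j-1}}3\big(1+2F'(w)\big)=\frac{2^{-j}}3\Big(1+\frac1{2k}\sum_{i\in I}\big(F(w)+w_i-1\big)\Big).$$
Therefore
$$
f_s(w)-f_{sa}(w)=\frac{2^{-j}}{6k}\cdot
\begin{cases}
F(w)\,w_i & \text{if $a$ discards $i$},\\[2pt]
\big(1-F(w)\big)\sum_{i\in I}(1-w_i) & \text{if $a$ restarts}.
\end{cases}
$$
Both expressions are nonnegative by Lemma 4.1. If $w_i=0$ for some $i\in I$, discarding $i$ gives difference zero. Otherwise $w_i=1$ for all $i\in I$, and then $|I|\le k$ because $s$ is not an exit. In this case the restart is available and gives difference zero. ∎

### 4.3 The MDP construction

For each $w\in W$ we define two MDPs, $M^v_w$ and $M^q_w$. Their states are $\bot$ and the nodes of the tree, and the stage of a node is its depth. Set $sa=\bot$ when $s$ is a leaf or $s=\bot$. Set $f_\bot=0$, and do not count $\bot$ as an exit.

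When action $a$ is taken in state $s$, let $x=s$ in $M^v_w$ and $x=sa$ in $M^q_w$. The outcome is
$$
(R',S')=\begin{cases}\big(\mathrm{Ber}(f_x(w)),\ \bot\big)&\text{if $x$ is an exit for $w$},\\ (0,\ sa)&\text{otherwise.}\end{cases} \tag{3}
$$
This is well defined by Lemma 4.1. Transitions are deterministic, and the total reward of an episode is at most $1$.

**Lemma 4.3.** *In $M^v_w$, $v^\star(s)=f_s(w)$ for all $s$. In $M^q_w$, $q^\star(s,a)=f_{sa}(w)$ for all $(s,a)$, and $v^\star(s)=f_s(w)$ for all $s$ reachable from $s_0$. In particular, $v^\star(s_0)=1$ in both MDPs.*

*Proof.* We use backward induction on the stage.

In $M^v_w$, the claim is immediate if $s$ is $\bot$ or an exit. Otherwise $v^\star(s)=\max_a v^\star(sa)=\max_a f_{sa}(w)=f_s(w)$ by Lemma 4.2.

In $M^q_w$, the claim about $q^\star$ is immediate if $x=sa$ is $\bot$ or an exit. Otherwise $q^\star(s,a)=\max_b q^\star(x,b)=\max_b f_{xb}(w)=f_x(w)$ by Lemma 4.2.

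Finally, $s_0$ is not an exit, and no transition of $M^q_w$ enters one. Hence every reachable node $s$ satisfies $v^\star(s)=\max_a f_{sa}(w)=f_s(w)$. ∎

### 4.4 Defining the features and showing realizability

For a node $s$ labeled $(j,F,I)$, fix $u\in[0,1/k]^{8k}$ with $F(w)=\langle u,w\rangle$ on $W$. Define vectors indexed by $(i,l)\in[8k]^2$ by
$$\varphi_v(s)_{il}=\frac{2^{-j}}9\Big(\frac1{8k}+\mathbb I\{i\in I\}\,u_l\Big),\qquad (\theta_w)_{il}=\frac3{2k}\,w_iw_l .$$
Since $64k^2\le d$, we may pad them with zeros to dimension $d$. Put $\varphi_v(\bot)=0$ and $\varphi_q(s,a)=\varphi_v(sa)$. These features do not depend on $w$.

The $64k^2$ entries of $\varphi_v(s)$ lie in $[0,\frac1{8k}]$, so $\|\varphi_v(s)\|_2\le1$. Exactly $16k^2$ entries of $\theta_w$ are nonzero, so $\|\theta_w\|_2=6\le B$. Furthermore,
$$\langle\varphi_v(s),\theta_w\rangle=\frac{2^{-j}}{6k}\Big(\frac{(4k)^2}{8k}+\sum_{i\in I}F(w)\,w_i\Big)=f_s(w).$$
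By Lemma 4.3, $M^v_w$ with these features is $v^\star$-realizable, and $M^q_w$ is both $q^\star$-realizable and reachable-$v^\star/q^\star$-realizable.

### 4.5 Comparison with an MDP without rewards

*Proof of Theorem 1.1.* Let $M_w=M^v_w$ for the $v^\star$-realizable class, and $M_w=M^q_w$ for the other two classes. Define $M_0$ by the same rule (3), but with the leaves as the only exits and all rewards equal to zero. With the same features and $\theta^\star=0$, it also belongs to $\mathcal M\cap\mathcal M^{\mathrm{Pdet}}$.

Draw $w$ uniformly from $W$. We claim that for every fixed pair $(s,a)$,
$$\mathbb P\big(M_w\text{ and }M_0\text{ give different outcomes at }(s,a)\big)\le2^{-k}. \tag{4}$$
Let $x$ be as in (3). If $x=\bot$, the outcomes agree. If $x$ is a leaf, they differ only when the Bernoulli reward is $1$, which has probability at most $2^{-k}$ by Lemma 4.1. If $x$ is an inner node, they differ only when $x$ is an exit for $w$. This requires $k$ specified coordinates of $w$ to equal $1$, an event of probability $\prod_{t=0}^{k-1}\frac{4k-t}{8k-t}\le2^{-k}$. This proves (4).

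Now take a $\delta$-sound planner with query cost $Q<\infty$. Run it from $s_0$ in both $M_0$ and $M_w$ until the episode reaches $\bot$. Use the same internal randomness $\xi$ in both runs, independent of $w$. Generate the Bernoulli reward of the $t$-th transition in $M_w$, whether queried or played, from an independent uniform variable $U_t$.

Let $(s_1,a_1),\dots,(s_N,a_N)$ list, in order, all pairs queried or played in the run on $M_0$. That run has at most $9k^2+1\le10k^2$ calls, so
$$\mathbb E[N]\le10k^2(Q+1).$$
Since $M_0$ is deterministic, the list depends only on $\xi$. For $t\le N$, let $D_t$ be the event that the outcome of $M_w$ at $(s_t,a_t)$, generated with $U_t$, differs from the outcome of $M_0$. By (4), $\mathbb P(D_t\mid\xi)\le2^{-k}$.

The two MDPs have the same states and features. Hence, if no $D_t$ occurs, the runs coincide and the planner earns nothing in $M_w$. In any case it earns at most $1$. Soundness and $v^\star(s_0)=1$ now give
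$$1-\delta\ \le\ \mathbb E[\text{total reward in }M_w]\ \le\ \mathbb P\Big(\bigcup_{t\le N}D_t\Big)\ \le\ 2^{-k}\,\mathbb E[N]\ \le\ 10k^2(Q+1)\,2^{-k}.$$
Rearranging proves the stated inequality. For the last assertion of the theorem, note that $A\ge d^{1/4}\wedge H^{1/2}$ implies $k\ge\lfloor(d^{1/4}\wedge H^{1/2})/8\rfloor$. ∎

## Appendix A. Larger suboptimality gaps

The exponential bound holds for every fixed $\delta>0$ once $B$ is large enough. Fix an integer $L>\delta$, and suppose that $B\ge7L$. Take any integer $k\ge L$ with $8k<A\wedge d^{1/2}\wedge H^{1/2}$. We multiply all values by $L$, paying large rewards in installments.

Add to every MDP, including $M_0$, states $(h,r,\ell)$ at stage $h\ge1$. Here $\ell\in[L]$, $h+\ell\le H$, and $r$ ranges over the finite set of all values taken by the candidate functions. At such a state, every action pays $r$ and leads to $(h+1,r,\ell-1)$, or to $\bot$ if $\ell=1$. These states behave identically in all the MDPs and are unreachable in $M_0$.

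Change the first case of (3) in $M_w$ as follows. If $x$ is a leaf, pay $\mathrm{Ber}(Lf_x(w))$ and move to $\bot$. This is valid because $L2^{-k}\le1$. If $x$ is any other exit, pay nothing and move to $(h,f_x(w),L)$, where $h$ is the next stage. Lemma 4.3 then holds on the old states with $Lf$ in place of $f$.

Since $64k^2<d$, there is an unused coordinate vector $e$. Give the state $(h,r,\ell)$, and each of its actions, the feature $(\ell r/L)e$. The parameter $L(\theta_w+e)$ has norm at most $7L$ and realizes $M_w$, while $Le$ realizes $M_0$.

The bound in (4) becomes $L2^{-k}$, total rewards are at most $L$, and $v^\star(s_0)=L$ in $M_w$. The coupling of Section 4.5 therefore gives $L-\delta\le 10L^2k^2(Q+1)2^{-k}$. For fixed $L$, this is again $Q=2^{\Omega(k)}$.
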